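# Reinforcement Learning with Random Audits: The Price of Not Knowing Whether Actions Affect the Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent whose actions do not affect its environment can use a bandit algorithm, while one whose actions do must plan ahead and accept a larger regret. We determine, up to logarithmic factors, the cost of not knowing which case applies. Consider Markov decision processes (MDPs) with $N$ states, $A$ actions and bias span at most $H$, over $T$ steps. Among learners with regret at most $B$ on every uncontrolled MDP, the smallest worst-case regret over all MDPs is
$$\tilde\Theta\big(\sqrt{HNAT}+HAT/B\big),$$
provided that $B$ exceeds the bandit rate and that $B$ and $T$ exceed fixed polynomials in $N,A,H$. The second term does not depend on the number of states. Consequently, one learner can be minimax optimal for both problems if and only if $H\lesssim N^2$, up to logarithms. The upper bound is attained by an orchestrator that combines two black-box learners and audits a few randomly chosen states at randomly chosen precisions. We also prove that any guarantee based only on the bandit algorithm performing well has a second term that is $N$ times larger.

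## 1 Introduction

Many reinforcement learning (RL) agents face environments whose structure is hidden from their designer. One of the first design decisions is whether the agent's actions should be assumed to influence future states. If they do not, the environment is an *uncontrolled* MDP, and a myopic bandit algorithm learns to act optimally. If they do, that algorithm can lose a constant amount of reward at every step.

Epperlein et al. [1] proposed delegating this decision to an *orchestrator*, which applies a likelihood-ratio test to the observed transitions and selects a learner accordingly. Their analysis is asymptotic and treats each environment separately. It uses a fixed exploration probability, and its constants deteriorate as the influence of the actions weakens. In the uncontrolled case, its regret bound retains a fixed fraction of the regret of the general learner. The question behind that work therefore remains open: *can one agent do as well in both settings as an agent that was told the setting, and if not, what must it give up?*

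The broker example of [1] shows the difficulty. A broker repeatedly buys from the cheapest supplier while prices drift slowly. Buying from a dearer rival might make a price cut slightly more likely, and even a slight effect matters if price cuts last a long time. The broker can find out only by overpaying. If the suppliers in fact ignore the broker, all of that expense is wasted.

We find the optimal trade-off. Keeping the worst-case regret near a level $\lambda$ costs an additional $\tilde\Theta(HAT/\lambda)$ in uncontrolled environments. One might expect a further factor of $N$, since the useful action could be hidden at any state. That factor is indeed necessary if the agent must do well whenever myopic behavior is optimal. It disappears when the environment is uncontrolled. Structure estimation, as advocated in [1], thus has a provable advantage over generic model selection.

### 1.1 Paper structure

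Section 2 defines regret and recalls the known rates. Section 3 describes the framework and earlier work. Section 4 gives the orchestrator, its regret bound and the matching lower bound. Section 5 examines the broker environments behind the lower bound, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Primer on regret in reinforcement learning

An MDP has $N\ge2$ states and $A\ge2$ actions. At time $t$, the agent observes $s_t$, chooses $a_t$, receives a reward $r_t\in[0,1]$ with mean $r(s_t,a_t)$, and moves to $s_{t+1}\sim P_{s_t,a_t}$. The law of $(r_t,s_{t+1})$ depends only on $(s_t,a_t)$. There are no resets.

Fix $H\ge1$. Let $\mathcal C$ be the class of weakly communicating MDPs whose optimal bias has span at most $H$. It contains every MDP of diameter at most $H$ [6]. After a shift, the optimal gain $g\in[0,1]$ and optimal bias $h\in[0,H]^N$ satisfy [5]
$$g+h(s)=\max_a\{r(s,a)+P_{s,a}h\}.$$

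Define the *gap* and the *myopic gap* by
$$\Delta(s,a)=g+h(s)-r(s,a)-P_{s,a}h,\qquad \Delta^0(s,a)=\max_{a'}r(s,a')-r(s,a).$$
Note that $0\le\Delta\le2H$. The **regret** is
$$R(T)=\sum_{t=1}^T\Delta(s_t,a_t).$$
By telescoping, $\mathbb E R(T)$ differs from $\mathbb E\sum_{t\le T}(g-r_t)$ by at most $H$. Worst cases below include the initial state. Learners know $N$, $A$, $H$ and $T$.

Two subclasses of $\mathcal C$ are relevant:

- **Uncontrolled MDPs**, $\mathcal U$: the law $P_{s,a}=P_s$ does not depend on $a$.
- **Neutral MDPs**, $\mathcal N\supseteq\mathcal U$: the number $P_{s,a}h$ does not depend on $a$.

On both classes $\Delta=\Delta^0$, so myopic behavior is optimal.

### 2.1 RL for uncontrolled MDPs

A myopic learner $\mathcal A_0$ is shown a state, returns an action and is told the reward. We say that it has *bound $R_0$* if, on any adaptively chosen sequence of at most $T$ states, its myopic gaps sum to at most $R_0$ with probability at least $1-T^{-2}$.

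For $T\ge NA$, running UCB separately at each state gives $R_0=O(\sqrt{NAT\ln T})$. The order $\sqrt{NAT}$ is unavoidable even with i.i.d. states [7]. If rewards are deterministic, as in [1], trying every action once gives $R_0=NA$.

### 2.2 RL for controlled MDPs

A learner $\mathcal A_1$ has *bound $R_1$* if $\mathbb E R(T)\le R_1$ throughout $\mathcal C$. Gaps are nonnegative, so the bound also holds for shorter runs. The minimax rate is $\sqrt{HNAT}$ up to logarithms for large $T$ [2, 4].

We use the following result of Zamir, Zurek and Chen [3]. In a weakly communicating MDP with known rewards and bias span at most $H$, their algorithm achieves
$$\sum_{t\le T}(g-r_t)=\tilde O\big(\sqrt{HNAT}+HN^2A\big)\tag{1}$$
with probability at least $1-\delta$, where $\tilde O$ hides logarithms of $N,A,T,1/\delta$.

Unknown rewards reduce to this case. Draw a bit with mean $r_t$, append it to the next state, and treat that bit as the known reward of the new state. This preserves weak communication, doubles $N$, and increases the span by at most one. We may therefore take $R_1$ to be the right-hand side of (1).

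## 3 Reinforcement learning with random audits

The framework has three components:

1. a myopic learner $\mathcal A_0$, which is in charge initially;
2. a general learner $\mathcal A_1$, which takes over permanently after an alarm;
3. an orchestrator, which occasionally interrupts $\mathcal A_0$ at one state to *audit* the effect of the actions there.

After each visit to a state, an audit of precision $\varepsilon$ is ordered with probability $\varepsilon/\lambda$. If myopic play loses $\varepsilon$ per visit, each unit of loss has probability of order $1/\lambda$ of triggering an audit that exposes it. This holds however the loss is distributed over the states.

An audit costs about $A\sigma^2/\varepsilon$, where $\sigma^2$ is the variance of $h$ at the next state. Its expected cost per visit is therefore about $A\sigma^2/\lambda$. These variances sum to $O(HT)$ along the trajectory, which gives a total of $HAT/\lambda$.

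Two obstacles remain. First, $h$ is unknown, and testing the whole transition law to the required precision would reintroduce a dependence on $N$. Second, a controlled environment can react to an audit by leaving the audited state for good. We handle the first by fitting a value function to the agent's own trajectory. We handle the second by treating a backlog of unfinished audits as evidence of control.

### 3.1 Related work

Zanette and Brunskill [8] gave an episodic algorithm that attains the bandit rate when states are i.i.d. The variance-dependent bound of [3] gives the analogous conclusion without resets. In an uncontrolled chain with memory, however, the cumulative variance can be of order $HT$, and that bound is then of order $\sqrt{HNAT}$. Zhang, Gottesman and Doshi-Velez [9] study a Bayesian approach to the same choice of model through simulations. Maran, Salaorni and Restelli [14] exploit uncontrolled state components that are known in advance.

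Generic methods for combining learners, such as [10], compete with whichever learner satisfies its regret bound. Trade-offs between a favored class and the worst case are known for multi-armed bandits [11], contextual bandits [12] and causal bandits [13]. Our lower bound combines the argument of Lattimore [11] with the two-state construction of Jaksch, Ortner and Auer [2].

Ordering expensive tests rarely and cheap tests often is Levin's work-investment strategy from property testing [15]. Kong, Valiant and Brunskill [16] showed, for linear contextual bandits, that estimating the optimal value can be cheaper than learning a good policy. Our audits use successive elimination [17], and Lemma 2 is an empirical version of the total-variance argument used in [18]. To our knowledge, the trade-off between uncontrolled and controlled MDPs has not previously been determined.

The analysis has three parts:

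A) *direction of the test:* show that a fit to the agent's own trajectory can stand in for $h$;

B) *audit orchestrator:* construct the tests and their schedule;

C) *regret bounds:* analyze the orchestrator and prove that its trade-off is optimal.

## 4 Main results

### Preliminaries

The letters $c,C$ denote positive absolute constants, and $L=\lceil6\ln T\rceil$. For a law $p$ and a function $v$ on the states, write $pv$, $\operatorname{Var}_p(v)$ and $\operatorname{sd}_p(v)$ for the mean, variance and standard deviation. Let $\mathsf d(p,q)=\|\sqrt p-\sqrt q\|_2$ be the Hellinger distance.

**Lemma 1.** *If $v$ has span at most $D$, then*
$$|(q-p)v|\le2\,\mathsf d(p,q)\operatorname{sd}_p(v)+D\,\mathsf d(p,q)^2,\qquad \operatorname{sd}_q(v)\le\operatorname{sd}_p(v)+D\,\mathsf d(p,q).$$

*Proof.* Shift $v$ so that $pv=0$, which gives $|v|\le D$. For the first inequality, write $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ and apply Cauchy–Schwarz. For the second, use $\operatorname{sd}_q(v)\le\|\sqrt q\,v\|_2$ and the triangle inequality. ∎

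### 4.1 Direction of the test

At time $t$, define
$$\operatorname{Res}_t(v,\gamma)=\sum_x\Big|\sum_{u<t:\,s_u=x}\big(r_u+v(s_{u+1})-v(x)-\gamma\big)\Big|.\tag{2}$$
A *fit* $(\hat h,\hat g)$ minimizes (2) over $[0,H]^N\times[0,1]$. It can be computed by linear programming.

Let $n_x$ be the number of visits to $x$ before time $t$, and let $\hat p_x$ be the empirical law of their successors. Put
$$W_t(v)=\sum_{x:\,n_x>0} n_x\operatorname{Var}_{\hat p_x}(v).$$
Each summand is a sum of squared deviations from a sample mean, so it is nondecreasing in $t$.

**Lemma 2.** *If $t\le T$ and $\operatorname{Res}_t(h,g)\le\eta$, then every fit at time $t$ satisfies*
$$W_t(\hat h-h)\le8H(\eta+H).$$
*Moreover, $W_t(h)\le H(T+\eta+H)$.*

See Appendix A.1 for the proof. The residual of $(h,g)$ is at most the regret so far plus sampling noise. Thus, while the regret is a small fraction of $T$, the error $\hat h-h$ varies little along observed transitions. No mixing assumption is needed.

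### 4.2 Audit orchestrator

The parameters are a tolerance $\lambda$ and a variance allowance $\theta\in[1,H]$. The minimax results use $\theta=H$. Put
$$J=\lceil\log_2(HT)\rceil,\qquad\varepsilon_j=H2^{-j}\quad(0\le j\le J).$$

**Blocks.** For each state $s$ and each $m\in\{1,2,4,\dots\}$, visits $m+1,\dots,2m$ to $s$ form a *block* $b=(s,m)$. When the block opens, the orchestrator computes the current fit $\hat h$, the empirical law $\hat p$ of the first $m$ successors of $s$, and
$$\sigma^2=1+\operatorname{Var}_{\hat p}(\hat h)+\frac{\theta T}{Nm},\qquad n_j=\Big\lceil\frac{1600L\sigma^2}{\varepsilon_j^2}+\frac{40LHN}{\varepsilon_j}\Big\rceil.\tag{3}$$
These quantities stay fixed throughout the block. All actions are initially *active*.

**Rounds.** Round $j$ of a block plays each active action $n_j$ times at $s$. Let $\hat r_a$ and $\hat q_a$ be the empirical mean reward and successor law of action $a$ in this round. The round *passes* if every active action satisfies
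$$\mathsf d(\hat q_a,\hat p)\le2\sqrt{NL/n_j}\qquad\text{and}\qquad|(\hat q_a-\hat p)\hat h|\le\varepsilon_j.\tag{4}$$
The first test is coarse and concerns the whole law. The second is precise in one direction. After a passed round, action $a$ is deactivated if
$$\hat r_a<\max_{a'\text{ active}}\hat r_{a'}-5\varepsilon_j.\tag{5}$$

Each block records the number $i_b$ of rounds passed and the number $j_b$ ordered, both initially zero. It is *busy* if $i_b<j_b$ and *idle* otherwise. A block that runs out of visits while busy remains busy forever.

> **Algorithm 1: Audit orchestrator**
>
> At the first visit to a state, let $\mathcal A_0$ act. At any other time $t$, let $b$ be the current block.
>
> 1. If $b$ is idle, let $\mathcal A_0$ act. Otherwise, make the next play of round $i_b+1$.
> 2. If this completes a round, check (4). On failure, raise the alarm. On success, apply (5) and increase $i_b$ by one.
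> 3. Draw an independent uniform $U_t\in[0,1]$. Set $j_b\leftarrow\max\big(j_b,\ \#\{1\le j\le J:U_t\le\varepsilon_j/\lambda\}\big)$.
> 4. If more than $L$ blocks are busy, raise the alarm.
>
> The learner $\mathcal A_0$ sees only its own steps. After an alarm, run a fresh copy of $\mathcal A_1$ until time $T$.

### 4.3 Regret bound for the orchestrator

For an uncontrolled MDP, let $V=\mathbb E\sum_{t\le T}\operatorname{Var}_{P_{s_t}}(h)$.

**Theorem 3.** *Let $\mathcal A_0$ and $\mathcal A_1$ have bounds $R_0$ and $R_1$. Put $\Lambda=5R_0+100L\lambda$, and suppose that*
$$\lambda\ge250L^3\sqrt{HNAT},\qquad\Lambda+2H\sqrt{NTL}\le\frac{\theta T}{8HN^2}.\tag{6}$$
*Then Algorithm 1 has the following guarantees.*

*(a) In every MDP in $\mathcal C$,*
$$\mathbb E R(T)\le R_1+\Lambda+1.$$

*(b) In every MDP in $\mathcal U$, the alarm has probability at most $2T^{-2}$, and*
$$\mathbb E R(T)\le R_0+CL^3\,\frac{A\,(\theta T+\min\{V,HT\})}{\lambda}\le R_0+2CL^3\,\frac{HAT}{\lambda}.$$

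See Appendix A.2 for the proof.

### 4.4 Optimality of the trade-off

For the rest of the paper, except in the proof of Theorem 3, assume $A\ge3$ and $H\ge\max\{8,2\log_2N\}$.

**Theorem 4.** *Let $T\ge HNA$, and let $R_{\rm c}$ be the worst-case expected regret over $\mathcal C$ of an arbitrary learner.*

*(a) If its expected regret is at most $B$ throughout $\mathcal U$, where $B\ge HA$, then*
$$R_{\rm c}\ge c\big(\sqrt{HNAT}+HAT/B\big)-H.$$

*(b) If its expected regret is at most $B$ throughout $\mathcal N$, where $B\ge HNA$, then*
$$R_{\rm c}\ge c\big(\sqrt{HNAT}+HNAT/B\big)-H.$$

*Both statements hold even if rewards are deterministic and known.*

See Appendix A.3 for the proof.

We can now state the main theorem. Let $F(B)$ be the infimum of $R_{\rm c}$ over all learners whose expected regret is at most $B$ throughout $\mathcal U$. Put $B_0=\sqrt{NATL}$ for general rewards, and $B_0=0$ if both classes are restricted to deterministic rewards.

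**Theorem 5.** *If $T\ge CL^8H^2N^5A$ and $B\ge C(B_0+L^4HN^2A)$, then*
$$F(B)=\tilde\Theta\Big(\sqrt{HNAT}+\frac{HAT}{B}\Big).$$

*Proof.* The lower bound is Theorem 4(a), where the assumption on $T$ absorbs the term $-H$.

For the upper bound, take the learners of Section 2, $\theta=H$, and
$$\lambda=C'L^3\max\{\sqrt{HNAT},\,HAT/B\}.$$
Choose $C'\ge250$ so that the last term in Theorem 3(b) is at most $B/2$. If $C$ is large enough, then $R_0\le B/2$, and each of $5R_0$, $100L\lambda$ and $2H\sqrt{NTL}$ is at most $T/(24N^2)$. Hence (6) holds. Part (b) gives regret at most $B$ on $\mathcal U$. Part (a), together with (1) and $HN^2A\le\sqrt{HNAT}$, gives the upper bound on $\mathcal C$. ∎

**Corollary 6.** *Let $T$ be as in Theorem 5. The following statements hold up to logarithmic factors.*

*(a) Among learners that are minimax optimal on $\mathcal C$, the best worst-case regret on $\mathcal U$ is $\sqrt{NAT}+\sqrt{HAT/N}$. With deterministic rewards, it is $\sqrt{HAT/N}$.*

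*(b) With general rewards, one learner can be minimax optimal on both $\mathcal U$ and $\mathcal C$ if and only if $H\lesssim N^2$.*

*Proof.* By Theorems 4 and 5, the rate $\sqrt{HNAT}$ on $\mathcal C$ is attainable exactly when $B\gtrsim\sqrt{HAT/N}$ and $B$ is at least the bandit rate. This gives (a). The inequality $\sqrt{HAT/N}\le\sqrt{NAT}$ is equivalent to $H\le N^2$, which gives (b). ∎

## 5 Evaluation

We assess the orchestrator analytically, by constructing environments in which no learner can do substantially better.

### 5.1 Toy broker example

A broker operates in one of $k\le N/2$ markets. The state is $(i,z)$, where $i\in\{0,\dots,k-1\}$ is the market and $z\in\{0,1\}$ indicates whether a discount is on offer. The initial state is $(0,0)$.

Under every action, $z$ flips with probability $p=2/H$. Actions 1 and 2 move the broker to markets $2i$ and $2i+1$ modulo $k$, respectively. The other actions leave the market unchanged. If $z=1$, every action pays 1. If $z=0$, actions 1 and 2 pay $\epsilon$, and the others pay 0. The remaining $N-2k$ states are copies of $(0,1)$ that are never entered.

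Call this environment $M_0$. It is neutral for every $k$ and uncontrolled for $k=1$.

There are $K=k(A-2)$ pairs consisting of a state $(i,0)$ and an action $a\ge3$. For each, define an *alternative* in which that pair starts a discount with probability $p(1+8\epsilon)$. Everything else is unchanged.

**Lemma 7.** *Let $2^{-12}HK\le B\le2^{-10}K\sqrt{HT}$ and $\epsilon=2^{-15}HK/B$. Then $M_0$ and all its alternatives belong to $\mathcal C$. Every learner with expected regret at most $B$ in $M_0$ has expected regret at least $2^{-17}HKT/B-H$ in some alternative.*

The proof is in Appendix A.3.

### 5.2 Comparison of environment structures

The table shows the effect of requiring regret at most $B$ on a favored class. Its last column gives the factor lost against the minimax rate on $\mathcal C$ when $B$ is the bandit rate. Logarithms are omitted.

| Favored class | Worst-case regret on $\mathcal C$ | Factor lost at $B=\sqrt{NAT}$ |
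|---|---|---|
| Uncontrolled | $\sqrt{HNAT}+HAT/B$ | $\max\{1,\sqrt H/N\}$ |
| Neutral | at least $\sqrt{HNAT}+HNAT/B$ | at least $\sqrt H$ |

The learner $\mathcal A_0$ satisfies the same regret bound on both classes. A model selection theorem whose only hypothesis is the validity of that bound is therefore limited by the second row. Algorithm 1 attains the first row because it tests the transitions.

If states are i.i.d., then $h(s)=\max_a r(s,a)$ up to a shift, so $V\le T$. Take $\theta=1$ and the smallest $\lambda$ allowed by (6). For sufficiently large $T$, Theorem 3 then shows that the same orchestrator attains the bandit rate on such environments for every $H$, while remaining minimax optimal on $\mathcal C$.

## 6 Conclusions

We have determined the minimax trade-off faced by an agent that does not know whether it influences its environment. Protection against regret $\lambda$ costs about $HAT/\lambda$, regardless of the number of states, and random audits provide it at that price. With general rewards, the price is absorbed by the bandit rate exactly when $H\lesssim N^2$.

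The result is tight only up to logarithms. It assumes that $H$ and $T$ are known and that $T$ and $B$ exceed polynomial thresholds. We have not optimized the constants or these thresholds, and the trade-off below them remains open.

## A Appendix

### A.1 Proof of Lemma 2

Let $v$ have span at most $D$, and put
$$Z(v)=\sum_xn_x|\hat p_xv-v(x)|.$$
Both $W_t$ and $Z$ are invariant under shifts, so assume $|v|\le D/2$. Then
$$\begin{aligned}W_t(v)&=\sum_{u<t}v(s_{u+1})^2-\sum_xn_x(\hat p_xv)^2\\&=v(s_t)^2-v(s_1)^2+\sum_xn_x\big(v(x)^2-(\hat p_xv)^2\big)\le D^2/4+D\,Z(v).\end{aligned}\tag{7}$$
Since $|r_u-g|\le1$, we have $Z(h)\le\eta+T$. This proves the bound on $W_t(h)$.

Now take $v=\hat h-h$ and $\gamma=\hat g-g$. Both $(h,g)$ and $(\hat h,\hat g)$ have residual at most $\eta$, so
$$\sum_xn_x|\hat p_xv-v(x)-\gamma|\le2\eta.$$
Removing the absolute values and telescoping gives $(t-1)|\gamma|\le2\eta+2H$. Hence $Z(v)\le4\eta+2H$. Applying (7) with $D=2H$ yields $W_t(v)\le8H\eta+5H^2$. ∎

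### A.2 Proof of Theorem 3

Conditions (6) give $\sqrt{HNAT}\le\lambda\le\theta T/(HN^2)\le T/N^2$. Consequently,
$$T\ge HN^5A,\qquad HN^2A\le\min\{\sqrt{HNAT},\ \theta AT/\lambda\}.\tag{8}$$
Also $J\le L$, the block size $m$ takes at most $L$ values, and there are at most $NL$ blocks.

#### Step 1: Misleading pairs

Call $(s,a)$ *misleading* if
$$\Delta(s,a)>\max\{5\Delta^0(s,a),\ 10\varepsilon_J\}.$$
For such a pair, let $j=j(s,a)$ be the least index with $10\varepsilon_j<\Delta(s,a)$. Since $\Delta\le2H$, we have $1\le j\le J$, and
$$10\varepsilon_j<\Delta(s,a)\le20\varepsilon_j,\qquad\Delta^0(s,a)\le4\varepsilon_j.\tag{9}$$

Let $X_u=1$ if, at time $u$, the learner $\mathcal A_0$ plays a misleading pair in an idle block and $U_u\le\varepsilon_{j(s_u,a_u)}/\lambda$. Otherwise let $X_u=0$. Let $p_u$ be the conditional mean of $X_u$ just before $U_u$ is drawn. Whenever $\mathcal A_0$ plays a misleading pair in an idle block, (9) gives
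$$\Delta(s_u,a_u)\le20\lambda p_u.\tag{10}$$

#### Step 2: The good event

Represent the outcomes of each pair $(s,a)$ by an i.i.d. sequence that is read in order. Consider the following events.

**(G1)** For every pair and every segment of $n$ consecutive outcomes among its first $T$, the empirical reward $\hat r$ and successor law $\hat q$ satisfy $|\hat r-r(s,a)|\le\sqrt{L/n}$ and
$$\mathsf d(\hat q,P_{s,a})\le\sqrt{\frac{NL}{n}},\qquad|(\hat q-P_{s,a})h|\le\operatorname{sd}_{P_{s,a}}(h)\sqrt{\frac{2L}{n}}+\frac{HL}{n}.\tag{11}$$

**(G2)** For every $t\le T$, $\operatorname{Res}_t(h,g)\le R(t-1)+H\sqrt{2NTL}$.

**(G3)** The myopic gaps of the steps played by $\mathcal A_0$ sum to at most $R_0$.

**(G4)** For every $t\le T$, $\sum_{u\le t}p_u\le2\big(L+\sum_{u\le t}X_u\big)$.

For (G1), use Hoeffding's inequality for the reward and Bernstein's inequality for $h$. For the Hellinger distance, apply Chernoff's bound to each coordinate and use $\operatorname{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$. The total failure probability is at most $NAT^2(2N+4)e^{-L}$.

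For (G2), each summand in (2) equals $-\Delta(s_u,a_u)$ plus a martingale difference whose range has length at most $2H$. By Azuma–Hoeffding, the sum of these differences over the first $n$ visits to a given state exceeds $H\sqrt{2nL}$ in absolute value with probability at most $2e^{-L}$. Since $\sum_x\sqrt{n_x}\le\sqrt{NT}$, the event (G2) fails with probability at most $2NTe^{-L}$.

Event (G3) fails with probability at most $T^{-2}$. Finally, $\exp\sum_{u\le t}(p_u/2-X_u)$ is a nonnegative supermartingale, so (G4) fails with probability at most $e^{-L}$.

In an uncontrolled MDP we also require the following event, which fails with probability at most $NT(2N+2)e^{-L}$.

**(G5)** For every $s$ and $n$, the empirical law of the first $n$ successors of $s$ satisfies (11), with $P_{s,a}=P_s$.

One more event, (G6), is defined in Step 6 and fails with probability at most $Te^{-L}$. By (8), all the required events hold together with probability at least
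$$1-T^{-2}-T^3e^{-L}\ge1-2T^{-2}.$$
We call their intersection the *good event*. Its complement contributes at most $2HT\cdot2T^{-2}\le1$ to the expected regret.

Call a block *accurate* if
$$m\operatorname{Var}_{\hat p}(\hat h-h)\le\theta T/N^2.$$
With $\eta=\Lambda+H\sqrt{2NTL}$, condition (6) gives $\eta+H\le\theta T/(8HN^2)$. Lemma 2 and (G2) therefore imply
$$R(t-1)\le\Lambda\ \Longrightarrow\ \text{all blocks opened by time }t\text{ are accurate, and }W_t(h)\le2HT.\tag{12}$$

#### Step 3: What a round certifies

**Lemma 8.** *On the good event, the following hold for an accurate block at state $s$.*

*(a) If the MDP is uncontrolled, every completed round passes.*

*(b) If rounds $1,\dots,j$ have passed, every action still active has gap at most $10\varepsilon_j$.*

*(c) If $(s,a)$ is misleading, the block cannot pass rounds $1,\dots,j(s,a)$.*

*Proof.* Consider a completed round $j$ and an action $a$ played in it. Its outcomes form a consecutive segment, so (G1) applies. Write $n=n_j$, $P=P_{s,a}$, $v=\hat h-h$, and
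$$\kappa=\sqrt{NL/n},\qquad e=\sigma\sqrt{L/n}+H\kappa^2.$$
By (3), $e\le\varepsilon_j/20$. Accuracy gives $\operatorname{sd}_{\hat p}(v)\le\sigma/\sqrt N$, and hence $\operatorname{sd}_{\hat p}(h)\le2\sigma$.

Suppose the first test in (4) holds. Since $v$ has span at most $2H$, Lemma 1 gives
$$|(\hat q_a-\hat p)v|\le4\kappa\sigma/\sqrt N+8H\kappa^2\le8e.\tag{13}$$
Moreover, $\mathsf d(P,\hat p)\le3\kappa$, so $\operatorname{sd}_P(h)\le2\sigma+3H\kappa$. Thus
$$|(\hat q_a-P)h|\le(2\sigma+3H\kappa)\sqrt{2L/n}+HL/n\le6e.\tag{14}$$

For (a), completion of the round implies $m\ge n$. By (G1) and (G5), both $\hat q_a$ and $\hat p$ are within distance $\kappa$ of $P$, so the first test holds. The bound (14) also holds with $\hat p$ in place of $\hat q_a$. Hence
$$|(\hat q_a-\hat p)\hat h|\le6e+6e+8e\le\varepsilon_j.$$

For (b), a passed round gives, by (4), (13) and (14),
$$|(P_{s,a}-\hat p)h|\le\varepsilon_j+14e\le2\varepsilon_j$$
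for every action played in it. The values $P_{s,a}h$ of any two such actions therefore differ by at most $4\varepsilon_j$. Since $\sigma\ge1$, each empirical reward is accurate to within $\varepsilon_j/20$.

Let $a^*$ have gap zero. If $a^*$ is active, its mean reward is within $4\varepsilon_j$ of the largest active mean reward, so it survives (5). By induction it survives every passed round. Any other survivor $a$ satisfies
$$\Delta(s,a)=r(s,a^*)-r(s,a)+(P_{s,a^*}-P_{s,a})h\le5.1\varepsilon_j+4\varepsilon_j\le10\varepsilon_j.$$

For (c), put $j=j(s,a)$. By (9), $\Delta^0(s,a)\le4\varepsilon_i$ for all $i\le j$. Hence $a$ survives each of these rounds that passes. If all of them passed, (b) would contradict (9). ∎

By (b), every action played in round $j\ge2$ has gap at most $10\varepsilon_{j-1}=20\varepsilon_j$. The same bound holds in round 1 because $\Delta\le2H$.

#### Step 4: Lengths of the audits

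For a block $b=(s,m)$, define
$$\bar\sigma_b^2=1+2\operatorname{Var}_{\hat p}(h)+\frac{2\theta T}{Nm},\qquad w_{b,j}=\frac{2500AL\bar\sigma_b^2}{\varepsilon_j^2}+\frac{100ALHN}{\varepsilon_j}.$$
These quantities depend only on the sequence of states. In an accurate block, $\sigma^2\le\bar\sigma_b^2$. Summing the geometric series in (3) then shows that rounds $1,\dots,j$ together take at most $w_{b,j}$ visits.

Write $m_b$ for the size of block $b$. In the following sums, $b$ ranges over the blocks opened by time $t$. For each fixed size $m$, there is at most one block per state, and their sizes sum to at most $T$. Monotonicity of the summands of $W_t$ gives
$$\sum_bm_b\bar\sigma_b^2\le L\big(3\theta T+2W_t(h)\big).\tag{15}$$

If $W_t(h)\le2HT$, the right-hand side is at most $7LHT$. Using $\min\{m,x+y\}\le\sqrt{mx}+y$, Cauchy–Schwarz, (8) and (6), we then obtain
$$\begin{aligned}\sum_{b}\sum_{j=1}^J\varepsilon_j\min\{m_b,w_{b,j}\}&\le L\sum_b\Big(50\sqrt{ALm_b\bar\sigma_b^2}+100ALHN\Big)\\&\le133L^{5/2}\sqrt{HNAT}+100L^3HN^2A\le\lambda.\end{aligned}\tag{16}$$

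#### Step 5: Regret before the alarm

On the good event, we show by induction that $R(t)\le\Lambda$ whenever no alarm was raised before step $t$. Assume $R(t-1)\le\Lambda$. By (12), Lemma 8 and (16) apply to all blocks opened by time $t$. Divide the first $t$ steps into four groups.

*First visits to states.* These contribute at most $2HN$.

*Audit steps.* Round $j$ of block $b$ has at most $\min\{m_b,w_{b,j}\}$ steps, each of gap at most $20\varepsilon_j$. By (16), these contribute at most $20\lambda$.

*Other steps at pairs that are not misleading.* By (G3) and $\varepsilon_J\le1/T$, these contribute at most $5R_0+10$.

*Other steps at misleading pairs.* If $X_u=1$, an idle block is ordered to reach round $j(s_u,a_u)$. By Lemma 8(c), it stays busy until the alarm. Distinct times with $X_u=1$ therefore correspond to distinct busy blocks. There was no alarm at time $t-1$, so $\sum_{u<t}X_u\le L$. By (10) and (G4), these steps contribute at most
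$$20\lambda\sum_{u\le t}p_u\le20\lambda(4L+2).$$

The total is at most $5R_0+(80L+61)\lambda\le\Lambda$, which completes the induction. After an alarm, the fresh copy of $\mathcal A_1$ adds expected regret at most $R_1$. This proves part (a) of the theorem.

#### Step 6: Uncontrolled environments

In an uncontrolled MDP, the sequence of states is independent of the coins $(U_u)$. Condition on that sequence. The blocks, the values $W_t(h)$ and the numbers $w_{b,j}$ are then fixed.

For a block $b$ opened by time $t$, let $E_{b,t}$ be the following event: for some $j$, one of the last $\lfloor\min\{m_b,w_{b,j}\}\rfloor$ visits of $b$ up to time $t$ has a coin at most $\varepsilon_j/\lambda$.

If an accurate block is busy at the end of step $t$, then $E_{b,t}$ occurs. To see this, take the visit that set its current value $j=j_b$. Every later visit of the block was spent on rounds $1,\dots,j$, and these rounds are still unfinished. Including the ordering visit, there are therefore at most $w_{b,j}$ such visits.

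For fixed $t$, the events $E_{b,t}$ involve disjoint sets of coins and are independent. If $W_t(h)\le2HT$, their probabilities sum to at most one by (16). The probability that more than $L$ of them occur is then at most $1/L!\le e^{-L}$. Thus the following event fails with probability at most $Te^{-L}$.

**(G6)** For every $t\le T$ with $W_t(h)\le2HT$, at most $L$ of the events $E_{b,t}$ occur.

Suppose that, on the good event, the alarm is raised at time $t$. By Step 5 and (12), all opened blocks are accurate and $W_t(h)\le2HT$. Lemma 8(a) rules out a failed round, and (G6) rules out a backlog. This contradiction shows that there is no alarm on the good event.

Since $\Delta=\Delta^0$, the steps of $\mathcal A_0$ contribute at most $R_0$. Round $j$ of block $b$ can begin only if some coin of the block is at most $\varepsilon_j/\lambda$. Given the states, this has probability at most $\min\{1,m_b\varepsilon_j/\lambda\}$. On the good event, the round costs at most $20\varepsilon_jw_{b,j}$, and $W_T(h)\le2HT$. The expected audit regret on the good event is therefore at most
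$$20\,\mathbb E\Big[\mathbf 1\{W_T(h)\le2HT\}\sum_{b}\sum_{j=1}^J\Big(\frac{2500AL\,m_b\bar\sigma_b^2}{\lambda}+100ALHN\Big)\Big].$$

A sample mean minimizes the sum of squared deviations, so $\mathbb E W_T(h)\le V$. By (15), the last display is at most
$$CL^3\Big(\frac{A(\theta T+\min\{V,HT\})}{\lambda}+HN^2A\Big).$$
By (8), the first term absorbs both the second term and the contribution of the complement of the good event. This proves part (b). ∎

### A.3 Proofs of Lemma 7 and Theorem 4

*Proof of Lemma 7.* The assumptions give $\epsilon\le1/8$ and $p\le1/4$. In $M_0$, optimal values depend only on $z$. The optimal gain and bias are
$$g_0=\frac{1+\epsilon}{2},\qquad h_0(i,z)=z\,\frac{1-\epsilon}{2p}.$$
Thus $M_0\in\mathcal N$, and each of the $K$ distinguished pairs has gap $\epsilon$.

In every alternative, any market can be reached in $\lceil\log_2k\rceil\le H/2$ steps. Playing action 3 then produces either value of $z$ in expected time at most $1/p=H/2$. The $2k$ original states therefore form an MDP of diameter at most $H$, whose bias span is at most $H$ [6]. The added states are transient and have the same bias as $(0,1)$. Hence every alternative belongs to $\mathcal C$.

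The learner's expected regret in $M_0$ is at most $B$. Some distinguished pair is therefore played a number $n^*$ of times with
$$\mathbb E_0n^*\le\frac{B}{\epsilon K}=\frac{2^{15}B^2}{HK^2}\le\frac T{32}.$$
Let $M'$ be the alternative for this pair, and put $p'=p(1+8\epsilon)\le1/2$. Then
$$\operatorname{kl}(p,p')\le\frac{(p'-p)^2}{p'(1-p')}\le128p\epsilon^2.$$
By the chain rule, the relative entropy between the trajectory laws in $M_0$ and $M'$ is at most
$$128p\epsilon^2\,\mathbb E_0n^*\le\frac{256\epsilon B}{HK}=2^{-7}.$$
Pinsker's inequality gives $\mathbb E'n^*\le T/32+T/16\le T/8$.

In $M'$, moving to the distinguished market and always playing the distinguished action has gain
$$\frac{p'}{p+p'}\ge\frac12+\frac{4\epsilon}{3}=g_0+\frac{5\epsilon}{6}.$$
On the other hand, $r(s,a)+P'_{s,a}h_0-h_0(s)-g_0$ is at most $4\epsilon$ at the distinguished pair and at most zero elsewhere. Since $h_0(s_1)=0$ and $h_0\ge0$, telescoping gives
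$$\mathbb E'\sum_{t\le T}r_t\le Tg_0+4\epsilon\,\mathbb E'n^*\le Tg_0+\epsilon T/2.$$
It follows that $\mathbb E'R(T)\ge\epsilon T/3-H\ge2^{-17}HKT/B-H$. ∎

*Proof of Theorem 4.* First take $k=\lfloor N/2\rfloor$, so that $NA/9\le K\le NA$. Apply Lemma 7 with the budget $B_1=2^{-10}\sqrt{HKT}$, which is admissible because $T\ge HK$. Either the regret in $M_0$ exceeds $B_1$, or the regret in some alternative is at least $2^{-7}\sqrt{HKT}-H$. In both cases,
$$R_{\rm c}\ge c\sqrt{HNAT}-H.\tag{17}$$

For part (a), take $k=1$, so that $M_0\in\mathcal U$ and $K\ge A/3$. For part (b), take $k=\lfloor N/2\rfloor$, so that $M_0\in\mathcal N$ and $K\ge NA/9$. In each case $B\ge HK$.

If $B\le2^{-10}K\sqrt{HT}$, Lemma 7 gives $R_{\rm c}\ge2^{-17}HKT/B-H$, and averaging this with (17) proves the claim. Otherwise $HKT/B\le2^{10}\sqrt{HT}$, and (17) alone suffices after decreasing $c$.

In each application of Lemma 7, $M_0$ and its alternatives have the same deterministic rewards. Revealing these rewards to the learner does not affect the argument. ∎
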